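# The Quantum Query Complexity of General Minimum Conical Hull Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general minimum conical hull problem asks for a few rows of a dictionary $Y$, the anchors, whose conical hull contains a data matrix $X$. It has been argued that quantum speedups collapse for this problem. We show that the speedup depends on how many anchors the algorithm may return. Suppose that both matrices have $n$ rows, that $X$ has fixed rank $k\ge 8$, and that $k$ anchors suffice. Classical algorithms need $\Theta(n)$ queries, even with length-square sampling. Quantum algorithms also need $\Theta(n)$ queries to return at most $2k-1$ anchors, but can return $2k$ anchors with $\tilde O(n^{1-1/(k+2)})$ queries. The full quadratic speedup is attained with $k^2$ anchors and is impossible with fewer than $(k-1)\lfloor k/2\rfloor$. A quantum advantage therefore begins at approximation ratio exactly $2$ and becomes quadratic at ratio $\Theta(k)$. All bounds are unconditional.

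## 1 Introduction

Separable matrix factorization looks for a few rows of a data matrix $X$ whose conical hull contains all the others. Zhou, Bilmes and Guestrin [1] let these rows come from a second matrix $Y$, which we call the dictionary. They used the resulting general minimum conical hull problem to learn mixture models and hidden Markov models.

Du, Hsieh, Liu and Tao [2] proposed a quantum-inspired algorithm for this problem with polylogarithmic runtime, and concluded that tasks reducible to it lose their quantum speedups. Their post-selection step assumes that certain sampling probabilities, and the gaps between them, are at least $1/\mathrm{polylog}(n)$. This leaves open what a quantum computer can do under separability alone. For nonnegative $X=Y$ the answer is simple. The successive projection algorithm [3] with quantum maximum finding [4] recovers the $k$ anchors from $O(\sqrt n)$ row queries.

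When $X\ne Y$, many different cones compete to contain the data, and an algorithm can hedge by returning $r>k$ anchors. We ask: **how many anchors must one accept to obtain a quantum speedup?** For fixed $k\ge8$ and $r\ge k$, classical algorithms need $\Theta(n)$ queries, and we prove the following quantum bounds.

| Anchors returned | Quantum queries |
|---|---|
| $k\le r<2k$ | $\Theta(n)$ |
| $2k\le r<k^2$ | $\Omega\big(n^{1-2r/(k(k-1))}\big)$ and $\tilde O\big(n^{1-1/(k+2)}\big)$ |
| $r\ge k^2$ | $\tilde\Theta(\sqrt n)$ |

The first threshold is exact. The second is tight to a factor $2+o(1)$, because fewer than $(k-1)\lfloor k/2\rfloor$ anchors require $\Omega(n^{2/3})$ queries.

The two thresholds have different causes. The first comes from the data. Finding the one candidate cone that no data row rules out is as hard as testing surjectivity, whereas finding two cones that jointly contain the data is much easier. The second comes from the dictionary, in which a good choice of anchors can be hidden as a solution of a sum problem.

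**Related Work.** Three lines of research are closest to ours.

1. The polylogarithmic quantum and quantum-inspired anchoring algorithms [2, 5, 6] use gap assumptions, and [5, 6] treat $X=Y$. To our knowledge, the quantum query complexity of the general problem has not been studied.
2. The reweighting methods of Clarkson [7] and of Brönnimann and Goodrich [8] give $O(k^2\log k)$ anchors in our setting, and their steps can be accelerated by quantum search. We remove the logarithm and prove that the order $k^2$ is necessary. Our algorithms borrow candidate elimination from Littlestone [9], the charging of search cost to progress from Kothari [10], and a union bound over sampled hyperplanes from Clarkson [11].
3. Our lower bounds are new geometric reductions from two known hard problems: surjectivity [12] and the sum problem. The latter was settled in the worst case in [13] and on average in [14]; see [15] for a recent elementary proof. For completeness we prove the variant that we need, using the Fourier viewpoint of [16, 17].

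Section 2 defines the model and states the main theorem. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. We write $e_l$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The matrix $Y_B$ consists of the rows of $Y$ indexed by $B$, and $\operatorname{cone}(Y_B)$ is the set of their nonnegative combinations.

The integers $k,r,g$ are fixed, and implied constants may depend on them. A tilde hides a power of $\log n$ whose exponent may depend on $k$.

### 2.2 General minimum conical hull problem

**Definition 1.** Let $X$ and $Y$ be real matrices with $m$ columns and at most $n$ rows each. The pair is *$k$-separable* if $\operatorname{rank}X=k$ and $X=FY_A$ for some $F\ge0$ and some set $A$ of $k$ indices. An *$r$-cover* is a set $B$ of at most $r$ indices with $\operatorname{cone}(X)\subseteq\operatorname{cone}(Y_B)$.

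This is the general separability condition of [2] with linearly independent anchors. The rows of $Y_A$ form a basis of the row space of $X$, and the smallest cover has size $k$. An $r$-cover is thus a solution with approximation ratio at most $r/k$.

### 2.3 Reformulation as a query problem

**Definition 2.** A query returns one row of $X$ or $Y$. Let $Q_{k,r}(n)$ be the least number of queries with which a quantum algorithm finds an $r$-cover of every $k$-separable pair with probability at least $2/3$. Define $R_{k,r}(n)$ likewise for randomized classical algorithms.

Entries come from an arbitrary finite set known in advance. Computation between queries is free.

**Theorem 3.** Fix $k\ge8$ and $r\ge k$. Then $R_{k,r}(n)=\Theta(n)$, and the following hold.

- (a) If $r<2k$, then $Q_{k,r}(n)=\Theta(n)$.
- (b) If $r\ge2k$, then $Q_{k,r}(n)=\tilde O(n^{1-1/(k+2)})$.
- (c) If $2\le g<k$ and $r<(k-1)\lfloor k/g\rfloor$, then $Q_{k,r}(n)=\Omega(n^{1-1/(g+1)})$.
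- (d) If $r\ge k^2$, then $Q_{k,r}(n)=\tilde\Theta(\sqrt n)$.

Theorem 3 collects Theorems 6–9 and Proposition 10 below, together with the trivial upper bound $2n$.

**Remark.** The lower bounds also hold with the length-square sampling operations of [2, Definition 3] and their coherent versions. Our hard instances have $m=k$, and scaling their rows to unit length changes no cone. The row norms, the Frobenius norm and the distribution over rows then carry no information. An entry, a sample within a row, or a state encoding a row costs at most two row queries.

The hard instances also have bounded condition numbers, since each matrix has a constant fraction of its rows close to each vector of a fixed basis.

## 3 Main Algorithms

### 3.1 Quantum search operations

We use amplitude amplification [19] and three standard tools.

**Proposition 4.**

1. *Search* [18]. Given a predicate on rows and $t>0$, an algorithm with $O((1+\sqrt{n/t})\log(1/\epsilon))$ queries returns either nothing or a uniformly random row satisfying the predicate. If at least $t$ rows satisfy it, a row is returned with probability at least $1-\epsilon$.
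2. *Counting* [19]. With $O(\sqrt n\log(1/\epsilon))$ queries, the number of such rows can be estimated within a factor $2$ with probability at least $1-\epsilon$.
3. *Walk* [20], [21, Theorem 6]. For $s<n/2$, the quantum walk on the Johnson graph has one state $|S\rangle$ for each $s$-subset $S\subseteq[n]$, which stores the rows $Y_S$. The uniform superposition $|\pi\rangle$ of these states can be prepared with $O(s)$ queries. On their span, the reflection about $|\pi\rangle$ can be implemented to error $\epsilon$ with $O(\sqrt s\log(1/\epsilon))$ queries.

Searches use $t=1$ unless stated otherwise.

### 3.2 The implementation of the algorithms

The first algorithm selects two cones from a known family. Rows that eliminate few candidates can spoil a random pair only if there are many such rows, and then they are cheap to find.

**Algorithm 1 (two cones from a known family $\mathcal C$).** Set
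$$V=\mathcal C,\qquad L=\lceil\log_2(4\sqrt n)\rceil,\qquad \Lambda=1+\ln|\mathcal C|,\qquad \epsilon=\frac1{80\sqrt n\,\Lambda}.$$
While $V$ is nonempty, perform the following round.

1. For a vector $x$, let $p(x)$ be the fraction of cones in $V$ that do not contain $x$.
2. For $l=L,L-1,\dots,1$, search for a row $x$ of $X$ with $p(x)>2^{-l}$, using $t=4^l/(32L)$ and error $\epsilon$. As soon as a row is found, delete from $V$ the cones that miss it and start a new round.
3. If no search finds a row, return two independent uniformly random members of $V$.

The second algorithm uses the first as the checking step of a quantum walk on the dictionary.

**Algorithm 2 ($2k$ anchors).** Set $s=\lceil n^{(k+1)/(k+2)}\rceil$.

1. Prepare $|\pi\rangle$.
2. Controlled on $S$, run Algorithm 1 on the cones generated by $k$ rows of $Y_S$. If it returns two cones, let $B$ index their generators. Search with error $n^{-2k}$ for a row of $X$ outside $\operatorname{cone}(Y_B)$, and raise a flag if none is found.
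3. Amplify the flag, measure, and output $B$.

The third algorithm avoids searching for related rows of $Y$. Its constraints are halfspaces, which can be tested one row at a time. A $k$-tuple of rows *hits* a vector $h$ if one of its rows $y$ has $h\cdot y>0$.

**Algorithm 3 ($k^2$ anchors).** Find a basis of the row space of $X$ by $k$ searches. Identify this space with $\mathbb R^k$ and ignore the rows of $Y$ outside it. Set $\mathcal H=\emptyset$ and repeat the following round.

1. Classify the rows $y$ of $Y$ by their pattern $\{h\in\mathcal H:h\cdot y>0\}$. Estimate every class size within a factor $2$.
2. Draw $k$ independent $k$-tuples of rows. For each draw, choose a $k$-tuple of classes whose patterns have union $\mathcal H$, with probability proportional to the product of their estimated sizes. Then find a uniformly random row in each class.
3. Let $B$ index all the rows drawn. Search for a row $x$ of $X$ outside $\operatorname{cone}(Y_B)$. If none is found, output $B$.
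4. Add to $\mathcal H$ a vector $h$ with $h\cdot x>0$ and $h\cdot y\le0$ on $Y_B$. Choose it so that $h^\perp$ is spanned by $k-1$ vectors among the rows of $Y_B$ and $e_1,\dots,e_k$.

### 3.3 Query complexity of the algorithms

**Theorem 5.** Algorithm 1 always makes $O\big(\sqrt{n\log n}\;\Lambda\log(n\Lambda)\big)$ queries. If some member of $\mathcal C$ contains all rows of $X$, then with probability at least $2/3$ it returns two cones whose union does.

**Theorem 6.** Algorithm 2, repeated a constant number of times, finds a $2k$-cover of a $k$-separable pair with probability at least $2/3$ using $\tilde O(n^{(k+1)/(k+2)})$ queries.

**Theorem 7.** Algorithm 3 finds a $k^2$-cover of a $k$-separable pair with probability at least $2/3$ using $O(\sqrt n\log^{k+2}n)$ queries.

## 4 Optimality of the Algorithms

With a known dictionary, Theorem 5 gives a $2k$-cover from $\tilde O(\sqrt n)$ queries. Asking for one anchor fewer removes the entire speedup.

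**Theorem 8.** For $k\ge8$, finding a $(2k-1)$-cover of a $k$-separable pair requires $\Omega(n)$ quantum queries, even if $Y$ is known.

The proof places the dictionary on $k$ curves. A cover with fewer than $2k$ rows takes only one point from some curve, and the data force that point to reveal a value missed by a given function.

**Theorem 9.** Let $2\le g<k$ and $k\le r<(k-1)\lfloor k/g\rfloor$. Finding an $r$-cover of a $k$-separable pair requires $\Omega(n^{g/(g+1)})$ quantum queries, even if $X$ is known.

Here $\lfloor k/g\rfloor$ data points lie on different faces of $\operatorname{cone}(Y)$. Each can be covered by $g$ rows that solve a planted sum problem, but needs $k-1$ rows in general position.

Taking $g=2$ shows that Algorithm 3 uses at most $2+o(1)$ times the number of anchors needed for a quadratic speedup. For general $r$, take $q=\lfloor r/(k-1)\rfloor+1$ and $g=\lfloor k/q\rfloor$. Then $1/(g+1)<q/k\le 2r/(k(k-1))$, which gives the lower bound in the table when $g\ge2$. When $g<2$, that bound follows from Proposition 10 below.

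In particular, for $2k\le r=O(k)$ the optimal exponent of $n$ is $1-\Theta(1/k)$ as $k$ grows, so the saving made by Algorithm 2 has the right order. For $r=o(k^2)$ the exponent tends to $1$.

**Proposition 10.** For all fixed $r\ge k\ge2$, we have $R_{k,r}(n)=\Omega(n)$ and $Q_{k,r}(n)=\Omega(\sqrt n)$.

*Proof.* Let $X=I_k$ and $N=\lfloor n/k\rfloor$. Let $Y$ contain $N$ copies of each of $e_1,\dots,e_{k-1}$ and $e_1+e_k$, with one copy of $e_1+e_k$ replaced by $e_k$. Every cover contains this exceptional row, and $r$ further queries identify it. This solves unstructured search, which takes $\Omega(N)$ classical or $\Omega(\sqrt N)$ quantum queries [22]. ∎

Low rank, separability and good conditioning therefore do not suffice for the polylogarithmic runtime of [2]. Some further assumption, such as their gap condition, is necessary.

## 5 Conclusion

For general minimum conical hull problems, quantum queries give no advantage below $2k$ anchors, a polynomial advantage from $2k$ anchors, and a quadratic advantage from $\Theta(k^2)$ anchors. These results count queries at fixed rank and concern exact containment. They do not address a fixed additive tolerance.

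Two gaps remain. We have located the quadratic threshold only between about $k^2/2$ and $k^2$. For $k\ll r\ll k^2$, we do not know whether the exponent $1-\Theta(r/k^2)$ of the lower bound can be attained.

## References

1. T. Zhou, J. Bilmes, C. Guestrin. Divide-and-conquer learning by anchoring a conical hull. NIPS 2014.
2. Y. Du, M.-H. Hsieh, T. Liu, D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814.
3. N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE TPAMI, 2014.
4. C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. quant-ph/9607014.
5. Y. Du, T. Liu, Y. Li, R. Duan, D. Tao. Quantum divide-and-conquer anchoring for separable non-negative matrix factorization. IJCAI 2018.
6. Z. Chen, Y. Li, X. Sun, P. Yuan, J. Zhang. A quantum-inspired classical algorithm for separable non-negative matrix factorization. arXiv:1907.05568.
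7. K. Clarkson. Algorithms for polytope covering and approximation. WADS 1993.
8. H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom., 1995.
9. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
10. R. Kothari. An optimal quantum algorithm for the oracle identification problem. STACS 2014.
11. K. Clarkson. New applications of random sampling in computational geometry. Discrete Comput. Geom., 1987.
12. P. Beame, W. Machmouchi. The quantum query complexity of AC⁰. arXiv:1008.2422.
13. A. Belovs, R. Špalek. Adversary lower bound for the k-sum problem. arXiv:1206.6528.
14. A. Belovs, G. Brassard, P. Høyer, M. Kaplan, S. Laplante, L. Salvail. Provably secure key establishment against quantum adversaries. arXiv:1704.08182.
15. A. Ambainis, M. Kokainis, J. Vihrovs. Elementary proofs of quantum lower bounds for element distinctness, k-sum and k-distinctness. arXiv:2610.32693.
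16. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
17. A. Belovs. Tight quantum lower bound for k-distinctness. arXiv:2604.05133.
18. M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. Fortschr. Phys., 1998.
19. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
20. A. Ambainis. Quantum walk algorithm for element distinctness. SIAM J. Comput., 2007.
21. F. Magniez, A. Nayak, J. Roland, M. Santha. Search via quantum walk. quant-ph/0608026.
22. C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
23. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

---

Appendices A and B analyze the algorithms. Appendices C and D prove the lower bounds.

## A Covering with Two Cones (Proofs of Theorems 5 and 6)

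*Proof of Theorem 5.* We first bound the number of queries. Since $2^{-l}\sqrt n\ge1/8$ for $l\le L$, the search at level $l$ costs
$$O\big(2^{-l}\sqrt{nL}\,\log(1/\epsilon)\big).$$
Levels are tried from cheapest to most expensive, so a whole round that stops at level $l$ obeys the same bound.

If such a round finds a row, it multiplies $|V|$ by at most $1-2^{-l}\le\exp(-2^{-l})$. The set $V$ is nonempty when the last round starts. Hence the values $2^{-l}$ of all earlier rounds sum to at most $\ln|\mathcal C|$. The total cost is $O(\Lambda\sqrt{nL}\log(1/\epsilon))$, and there are at most $8\sqrt n\Lambda$ rounds.

Now suppose that some cone contains all rows. It is never deleted, so the algorithm returns a pair. Let $N_l$ be the number of rows with $p(x)>2^{-l}$. A round in which some $N_l\ge4^l/(32L)$ finds nothing with probability at most $\epsilon$. So, except with probability $1/10$, the last round has $N_l<4^l/(32L)$ for all $l$. In that case the probability that both returned cones miss a common row is at most
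$$\sum_x p(x)^2\le n4^{-L}+\sum_{l=1}^L N_l\,4^{1-l}\le\frac1{16}+\frac18 .$$
The total failure probability is less than $1/3$. ∎

*Proof of Theorem 6.* By repeating rows, assume that $Y$ has exactly $n$ rows. Defer the measurements in Step 2. This gives a unitary $U$ that acts on a work register, is controlled by $S$ and its stored rows, and makes $\tilde O(\sqrt n)$ queries because $|\mathcal C|\le n^k$.

By Theorem 5, the flag in $U|\pi\rangle|0\rangle$ is raised with probability at least
$$\tfrac23\Pr[A\subseteq S]=\Omega\big((s/n)^k\big).$$
It is raised with an invalid cover with probability at most $n^{-2k}$. Amplitude amplification with $O((n/s)^{k/2})$ iterations produces a flagged outcome with constant probability and preserves the conditional distribution of flagged outcomes. Such an outcome is therefore a valid cover with probability $1-o(1)$.

Each iteration uses $U$, $U^\dagger$ and a reflection about $|\pi\rangle|0\rangle$. In the ideal computation the walk register stays in the span of the states $|S\rangle$. We can thus implement the reflection by Proposition 4(3), controlled on the work register being zero, with error $n^{-k}$ per iteration. The accumulated error is $o(1)$, and the cost is
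$$O(s)+\tilde O\Big((n/s)^{k/2}\big(\sqrt s+\sqrt n\big)\Big)=\tilde O\big(n^{(k+1)/(k+2)}\big).\qquad∎$$

## B Covering with $k^2$ Anchors (Proof of Theorem 7)

We analyze the algorithm assuming that its searches and counts succeed, and account for their errors at the end.

*The vector in Step 4 exists.* We use the following form of Farkas' lemma [23, Theorem 7.1]. If finitely many vectors span $\mathbb R^k$ and $x$ is outside their cone, then some $h$ is positive on $x$, nonpositive on all of them, and zero on $k-1$ linearly independent ones.

Choose a set $E$ of signed standard basis vectors that is a basis of a complement of the span of $Y_B$. Pick the signs so that $x$ has nonpositive coordinates along $E$ in this direct sum. Any conical representation of $x$ by $Y_B$ and $E$ would give zero weight to $E$, so none exists. The lemma, applied to $Y_B$ and $E$, supplies $h$.

*The tuples are nearly uniform.* Let $V$ be the set of $k$-tuples of row indices that hit every $h\in\mathcal H$. Each $h\in\mathcal H$ is positive on a row of $X$, and hence on an anchor. So $V$ always contains the tuple of anchors, and $1\le|V|\le n^k$.

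Step 2 samples from a distribution $\mu$ on $V$. If the classes of a tuple $a$ have sizes $N_i$ and estimates $\hat N_i$, then $\mu(a)=Z^{-1}\prod_i\hat N_i/N_i$, where the normalizing constant satisfies $Z\ge2^{-k}|V|$. Thus
$$\mu(a)\le4^k/|V|.\tag{1}$$

*Each round is likely to make progress.* Put $\eta=1/(4k^{2k-1})$. Call $h$ *light* if a tuple drawn from $\mu$ fails to hit it with probability less than $\eta$.

For $j\in[k]$, consider the hyperplanes spanned by $k-1$ vectors among $e_1,\dots,e_k$ and the rows of all drawn tuples other than the $j$-th. Let $\mathcal F_j$ be the set of their unit normals. There are at most $k^2$ vectors to choose from, so $|\mathcal F_j|\le2k^{2k-2}$. The $j$-th tuple is independent of $\mathcal F_j$. By a union bound, with probability at least
$$1-k\cdot2k^{2k-2}\eta=\tfrac12,$$
each tuple $j$ hits every light member of $\mathcal F_j$.

Suppose that this event occurs and Step 4 is reached. The hyperplane $h^\perp$ is spanned using rows from at most $k-1$ tuples, so $h/\|h\|\in\mathcal F_j$ for some $j$. Tuple $j$ does not hit $h$, because $h$ is nonpositive on $Y_B$. Hence $h$ is not light. By (1), adding $h$ to $\mathcal H$ removes at least a fraction $\eta4^{-k}$ of $V$.

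*The overall cost.* At most $4^k\eta^{-1}k\ln n$ rounds can make this much progress. The expected number of rounds is therefore $O(\log n)$, and stopping after a suitable $O(\log n)$ rounds loses probability at most $1/10$.

An arrangement of $|\mathcal H|=O(\log n)$ hyperplanes in $\mathbb R^k$ has $O(\log^kn)$ patterns, which can be listed without queries. So there are $O(\log^{k+1}n)$ searches and counts in all. Running each with error $1/n$ gives total error $o(1)$ and the stated query bound. ∎

## C Fewer than $2k$ Anchors (Proof of Theorem 8)

The proof rests on the following configuration.

**Lemma 11.** For $k\ge8$ and every $M$, there are vectors $y_l(s)$ and $z_{i,t}$ in $\mathbb R^k$, for $l,i\in[k]$ and $s,t\in[M]$, with the following properties. Write $C_s=\operatorname{cone}(y_1(s),\dots,y_k(s))$.

1. Every $C_s$ contains $\mathbf 1+e_1,\dots,\mathbf 1+e_k$.
2. The vector $z_{i,t}$ lies in $C_s$ whenever $s\ne t$.
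3. The vector $z_{i,t}$ lies outside the cone generated by $y_i(t)$ and all $y_l(s)$ with $l\ne i$ and $s\in[M]$.

*Proof of Theorem 8.* For even $M$, deciding whether $f:[2M-2]\to[M]$ is surjective requires $\Omega(M)$ quantum queries [12, Corollary 2].

Let $Y$ consist of all the $y_l(s)$. Let $X$ consist of the rows $z_{i,f(p)}$, for $i\in[k]$ and $p\in[2M-2]$, and $M$ copies of each $\mathbf 1+e_l$. Both matrices have at most $3kM$ rows, $X$ has rank $k$, and a query to $X$ costs two queries to $f$.

If $f$ misses a value $s$, then $C_s$ contains all rows of $X$, so the pair is $k$-separable. Let $B$ be a $(2k-1)$-cover. For some $i$, it contains at most one row of the form $y_i(\cdot)$. It must contain one, since otherwise property 3 leaves $z_{i,f(1)}$ uncovered. If that row is $y_i(t)$, then $z_{i,t}$ is uncovered by property 3. So $z_{i,t}$ is not a row of $X$, and $f$ misses $t$.

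To decide surjectivity, run a $T$-query cover algorithm, read $t$ from its output in this way, and search for a preimage of $t$. Answer "not surjective" exactly when a value $t$ is obtained and no preimage is found. If $f$ is surjective, the search finds a preimage with high probability whatever $t$ is. Hence $2T+O(\sqrt M)=\Omega(M)$. Taking $M$ even and as large as possible with $3kM\le n$ proves the theorem. ∎

### C.1 Proof of Lemma 11

*The dictionary.* We define $k\times k$ matrices $W(s)$ with rows $w_l(s)$, using two blocks. Each block has four distinguished indices $(a,b,c,c')$ and a set of *leaves*:

- the first has $(a,b,c,c')=(1,2,3,4)$ and leaves $5,\dots,k$;
- the second has $(a,b,c,c')=(5,6,7,8)$ and leaves $1,\dots,4$.

Every index is a leaf of exactly one block. For each block, set the entries of $W(s)$ in columns $c,c'$ as follows.

| Row | Column $c$ | Column $c'$ |
|---|---|---|
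| each leaf | $-2Ms^2$ | $2Ms$ |
| $a$ | $(2M-1)s^2$ | $-2Ms$ |
| $b$ | $(2M-1)s^2+2(M+1)s$ | $-2Ms$ |

The blocks use different columns, so these rules do not conflict. All other entries are zero. Put
$$y_l(s)=e_l+\delta w_l(s).$$
We impose finitely many conditions, each valid for all sufficiently small $\delta>0$. The constants in $O(\delta)$ and $O(\delta^2)$ may depend on $M$. Property 1 holds because $\mathbf 1+e_l$ is interior to the nonnegative orthant.

*The data.* Fix $i$ and $t$, and take the block in which $i$ is a leaf. The set $E=\{i,a,b\}$ is disjoint from $\{c,c'\}$. Define
$$\lambda=e_i+\Big(1-\frac t{M+1}\Big)e_a+\frac t{M+1}e_b,\qquad v(s)=\lambda W(s).$$
The table gives
$$v_c(s)=t^2-(s-t)^2,\qquad v_{c'}(s)=0.$$
Let $\zeta$ be zero on $E$, with $\zeta_c=t^2-\frac12$ and $\zeta_{c'}=\frac1{8t}$. Let its remaining coordinates exceed all entries of all the $v(s)$. Set
$$z_{i,t}=\lambda+\delta\zeta .$$

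*Property 2.* The coordinates of $z_{i,t}$ in the basis $y_1(s),\dots,y_k(s)$ are
$$z_{i,t}\,(I+\delta W(s))^{-1}=\lambda+\delta\big(\zeta-v(s)\big)+O(\delta^2).$$
On $E$ they are positive because $\lambda$ is. Outside $E$ they are positive for $s\ne t$, because $\zeta-v(s)$ is.

*Property 3.* We construct a separating vector. For $\theta\in\mathbb R^k$, define
$$m_i=\theta\cdot w_i(t),\qquad m_l=\min_{s\in[M]}\theta\cdot w_l(s)\quad(l=a,b),\qquad \Delta(\theta)=\sum_{l\in E}\lambda_lm_l-\theta\cdot\zeta .$$
For $\theta_0=e_c+2te_{c'}$, direct calculation gives
$$\begin{aligned}
\theta_0\cdot\big(w_a(s)-w_a(t)\big)&=2M(s-t)^2-(s-t)(s+t),\\
\theta_0\cdot\big(w_b(s)-w_b(t)\big)&=2M(s-t)^2+(s-t)(2M+2-s-t).
\end{aligned}$$
Both expressions are nonnegative, since $s-t$ is an integer and $2\le s+t\le2M$. So both minima are attained at $s=t$, and
$$\Delta(\theta_0)=\theta_0\cdot(v(t)-\zeta)=\tfrac14 .$$
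By continuity, some $\theta$ that is zero on $E$ and strictly positive elsewhere has $\Delta=\Delta(\theta)>0$. For this $\theta$ and its values $m_l$, let
$$h=\theta+\delta\sum_{l\in E}\Big(\frac\Delta4-m_l\Big)e_l .$$

For $l\notin E$ we have $h\cdot y_l(s)=\theta_l+O(\delta)>0$. For $l\in\{a,b\}$ and any $s$, and also for $(l,s)=(i,t)$,
$$h\cdot y_l(s)=\delta\Big(\frac\Delta4-m_l+\theta\cdot w_l(s)\Big)+O(\delta^2)>0 .$$
Finally, $\sum_l\lambda_l=2$ gives
$$h\cdot z_{i,t}=\delta\Big(\frac\Delta2-\Delta\Big)+O(\delta^2)<0 .$$
Thus $h$ separates $z_{i,t}$ from the cone in property 3. ∎

## D The Cost of Few Anchors (Proof of Theorem 9)

We use the following variant of the known lower bound for the sum problem [13, 14].

**Lemma 12.** Let $G$ be a finite abelian group, and let $u=(u_{i,p})$ consist of $g\ge2$ lists of $N$ elements of $G$. Under $\mathcal U$, the input $u$ is uniform. Under $\mathcal P$, a set $J$ is formed by choosing one uniformly random cell from each list, and $u$ is uniform subject to $\sum_{c\in J}u_c=0$. The acceptance probabilities of a $T$-query quantum algorithm under $\mathcal U$ and $\mathcal P$ differ by
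$$O\Big(\sqrt{T^{g+1}/N^g}+\sqrt{T/N}\Big),$$
with a constant depending only on $g$.

*Proof of Theorem 9.* Let $N=\lfloor n/k\rfloor$, $P=N^k$ and $G=\mathbb Z_P^{k-1}$. Represent elements of $G$ by vectors in $\{0,\dots,P-1\}^{k-1}$.

*The instance.* Choose $q=\lfloor k/g\rfloor$ disjoint sets $I_1,\dots,I_q\subset[k]$ of size $g$. Define
$$x_j=\sum_{l\in I_j}e_l,\qquad f_j=\mathbf 1-x_j .$$
Since $g<k$, the space $f_j^\perp$ has dimension $k-1$. It contains $e_l$ for every $l\in I_j$. Fix a linear isomorphism $L_j:\mathbb R^{k-1}\to f_j^\perp$. The matrix $X$ has rows $x_1,\dots,x_q$ and $\mathbf 1+e_1,\dots,\mathbf 1+e_k$, so it has rank $k$.

Choose $\gamma\in\{0,\dots,g-1\}^{k-1}$ uniformly at random, as a guess for the carries in the planted sum. The dictionary has rows $y_{l,p}$ for $l\in[k]$ and $p\in[N]$. If $l$ is the $i$-th element of $I_j$, put
$$y_{l,p}=e_l+\delta L_j\Big(\frac{u_{i,p}}P-\frac\gamma g\Big),$$
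and say that this row is in *group* $j$. If $l$ lies in no $I_j$, put $y_{l,p}=e_l$.

The argument of $L_j$ has entries in $[-1,1]$. We can therefore choose a constant $\delta>0$ such that:

- $f_j$ is positive on every row outside group $j$;
- any $k$ rows with distinct values of $l$ generate a cone containing $\mathbf 1+e_1,\dots,\mathbf 1+e_k$.

*Planted inputs have a $k$-cover.* Under $\mathcal P$, the integer sum of the planted entries equals $P\gamma$ with probability $g^{-(k-1)}$. In that case the $g$ planted rows of group $j$ sum to $x_j$, for every $j$. Adding one row for each index $l$ outside the sets $I_j$ gives a $k$-cover, so the pair is $k$-separable.

*Uniform inputs have no $r$-cover with high probability.* The vector $f_j$ is orthogonal to $x_j$ and to group $j$, and positive on all other rows. A conical representation of $x_j$ can therefore use only rows of group $j$.

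Fix $\gamma$ and $k-2$ rows of that group. The determinant, in $f_j^\perp$, of these rows together with $x_j$ is a polynomial of degree at most $k-2$ in the coordinates of $u$. It is not identically zero, because $x_j\ne0$ and each row is a surjective affine function of a different cell. By the Schwartz–Zippel lemma, it vanishes under $\mathcal U$ with probability at most $k/P$.

There are at most $q(gN)^{k-2}$ such choices of rows. With probability $1-o(1)$, no $x_j$ lies in the span of $k-2$ rows of its group. Every cover then has at least $(k-1)q>r$ rows.

*The reduction.* Run a $T$-query cover algorithm, read the rows it returns, and accept if they form an $r$-cover. This takes at most $2T+r$ queries to $u$. It accepts with probability at least $\frac23g^{-(k-1)}$ under $\mathcal P$ and with probability $o(1)$ under $\mathcal U$. Lemma 12 gives $T=\Omega(N^{g/(g+1)})$. ∎

### D.1 Proof of Lemma 12

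Let $\psi_t(u)$ be the state after $t$ queries, so that $\psi_{t+1}=U_t\mathcal O\psi_t$ with $U_t$ independent of $u$. In the Fourier basis of the answer register, the oracle $\mathcal O$ multiplies $|c,\chi\rangle$ by $\chi(u_c)$, where $c$ is a cell and $\chi$ is a character of $G$.

Expand $\psi_t(u)=\sum_DD(u)\hat\psi_t(D)$ in the characters $D$ of $G^{gN}$. The *support* of $D$ is the set of cells on which it depends. Only supports of size at most $t$ occur.

Write $\|\phi\|$ for the root mean square length of $\phi(u)$ under $\mathcal U$, and $\|\phi\|_J$ for the same quantity under $\mathcal P$ given $J$. We repeatedly use one observation.

> $(*)$ A function that does not depend on some cell of $J$ has the same distribution under $\mathcal U$ as under $\mathcal P$ given $J$.

*Terms whose support contains $J$.* Let $\Pi$ delete these terms. It commutes with $U_t$ and fixes $\psi_0$. For $c\in J$, let $\xi_{t,c}$ be the part of $\psi_t$ that queries $c$ and whose support contains $J\setminus\{c\}$. Let $A_c$ denote averaging over $u_c$.

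On $\xi_{t,c}$ and on $\mathcal O\xi_{t,c}$, the operator $\Pi$ acts as $A_c$. On all the remaining terms it commutes with $\mathcal O$. Hence
$$(\mathcal O\Pi-\Pi\mathcal O)\psi_t=\sum_{c\in J}\big(\mathcal OA_c\xi_{t,c}-A_c\mathcal O\xi_{t,c}\big).$$
The oracle is unitary for each $u$, so it preserves both norms, and $A_c$ does not increase $\|\cdot\|$. By $(*)$, each of the two terms for $c$ has $\|\cdot\|_J$-norm at most $\|\xi_{t,c}\|$.

Let $c$ be the cell of $J$ in a given list, and fix a queried cell and a support of size at most $T$. The cell $c$ is the queried one with probability at most $1/N$. Independently, each other cell of $J$ lies in the support with probability at most $T/N$. Parseval's identity gives
$$\mathbb E_J\|\xi_{t,c}\|^2\le T^{g-1}/N^g .$$
Now use the recurrence
$$\psi_{t+1}-\Pi\psi_{t+1}=U_t\mathcal O(\psi_t-\Pi\psi_t)+U_t(\mathcal O\Pi-\Pi\mathcal O)\psi_t .$$
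Summing the errors over $t$ yields
$$\mathbb E_J\|\psi_T-\Pi\psi_T\|_J\le2g\sqrt{T^{g+1}/N^g}.\tag{2}$$

*The other terms whose support meets $J$.* Let $\phi$ be the part of $\psi_T$ whose support avoids $J$. A set of at most $T$ cells meets $J$ with probability at most $T/N$, so
$$\mathbb E_J\|\psi_T-\phi\|\le\sqrt{T/N}.\tag{3}$$
Split $\Pi\psi_T-\phi$ into $g$ parts according to the first cell of $J$ outside the support. Each part satisfies the hypothesis of $(*)$ and has norm at most $\|\psi_T-\phi\|$. Therefore
$$\mathbb E_J\|\Pi\psi_T-\phi\|_J\le g\sqrt{T/N}.\tag{4}$$

*Acceptance probabilities.* Let $\Gamma$ be the accepting projector. By $(*)$, $\|\Gamma\phi\|_J=\|\Gamma\phi\|$. It follows that
$$\big|\,\|\Gamma\psi_T\|_J-\|\Gamma\psi_T\|\,\big|\le\|\psi_T-\phi\|_J+\|\psi_T-\phi\| .$$
Both norms on the left are at most $1$, so their squares differ by at most twice the right side. These squares are the acceptance probabilities. Averaging over $J$ and applying (2), (3) and (4) proves the lemma. ∎
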